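\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cq}{\mathcal{C}_q}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Err}{\operatorname{Err}}

\title{\textbf{The Limits of Geodesically Convex Losses\\ for Learning under Label Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher--Rao loss has been proposed as a compromise between robustness to label noise and learning speed. It is convex along the geodesics of the manifold of discrete distributions, and we determine how robust a loss with this property can be. For $K$ classes, the known degradation bounds can be improved by a factor that tends to two, and by no more. On separable data we find the exact minimax probability of misclassification. It vanishes if and only if the noise rate is at most $\sqrt{K-1}/(1+\sqrt{K-1})$, and it equals one beyond $\frac2\pi\arccos(1/\sqrt K)$, even for linear models. The unsquared Fisher--Rao distance is optimal in both problems. The results extend to all $\alpha$-connections with $|\alpha|<1$, and so cover the generalised cross entropy losses. Without assuming convexity, we also find the exact frontier between the slope of a loss and the noise it tolerates.

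\vspace{1em}
\noindent\textbf{Keywords:} Classification, Fisher--Rao distance, geodesic convexity, information geometry, label noise, lower bounds
\end{abstract}

\section{Introduction}

When some training labels are wrong, the simplest remedy is to change the loss function. Suppose there are $K$ classes and each label is replaced, with probability $\eta$, by a uniformly chosen different one. A loss whose sum over the labels is constant, called \emph{symmetric}, tolerates every rate $\eta<1-1/K$~\cite{ghosh}. The mean absolute error (MAE) is symmetric but trains slowly, which has motivated many compromises between it and the cross entropy.

Miyamoto, Meneghetti and Costa~\cite{mmc} derived one such compromise from information geometry: the squared Fisher--Rao distance between the prediction and the label. They bounded the degradation of its risk by a quantity of order $K^{-1/2}$, for fixed $\eta$. They also observed that the losses they compared are ranked in opposite orders by robustness and by gradient size. Bounds of the same kind are known for the generalised cross entropy~\cite{zhang}, Jensen--Shannon losses~\cite{englesson} and $S$-divergences~\cite{jana}. Sufficient conditions for tolerance on separable data are given in~\cite{zhou,hu}. These works leave open whether a different loss could keep the geometric advantages of the Fisher--Rao loss and be much more robust.

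The known obstructions concern convexity in the scores. Long and Servedio~\cite{long} showed that label noise defeats binary convex potentials. The unhinged loss is essentially the only symmetric loss that is convex in the scores, for two classes~\cite{rooyen} and for many~\cite{paquin}. Closest in spirit to our question is the optimality of the hinge loss among convex surrogates~\cite{bendavid}. None of this applies to the Fisher--Rao loss, since a bounded non-constant function of the scores is never convex.

In this work, we consider all continuous losses that are convex along Fisher--Rao geodesics. They may depend on the whole predicted distribution and need not treat the classes alike. We compute the best degradation bounds in this family (Proposition~\ref{prop:AB}). Our main result, Theorem~\ref{thm:main}, gives the smallest worst-case error on separable data, for every $K\ge3$ and every noise rate. This error passes from $0$ to $1$ between
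\[
\eta_1=\frac{\sqrt{K-1}}{1+\sqrt{K-1}}\qquad\text{and}\qquad \eta_2=\frac2\pi\arccos\frac1{\sqrt K}.
\]
Geodesic convexity therefore requires a proportion of correct labels of order $K^{-1/2}$, whereas anything above $K^{-1}$ is enough for the MAE. We prove these results for Amari's $\alpha$-connections, and then replace convexity by a lower bound on the slope (Proposition~\ref{prop:speed}).

Section~\ref{sec:geom} identifies an extremal convex function on the simplex. Section~\ref{sec:learn} applies it to learning, Section~\ref{sec:num} evaluates the results in the Fisher--Rao case, and Section~\ref{sec:concl} discusses what remains open.

\section{Convexity on the Manifold of Discrete Distributions}\label{sec:geom}

Throughout, $K\ge3$, $0<q<1$ and $\beta\coloneqq1-q$. Let $\Delta\subset\R^K$ be the closed probability simplex, with vertices $e_1,\dots,e_K$ and centre $u$. For a non-empty set $S$ of classes, $u_S$ is the uniform distribution on $S$.

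The geodesics of the $\alpha$-connection with $\alpha=2q-1$~\cite{amari,ay} are the curves in the interior of $\Delta$ that satisfy
\begin{equation}\label{eq:geo}
\ddot p_i=q\left(\frac{\dot p_i^2}{p_i}-p_iG\right),\qquad G\coloneqq\sum_{j=1}^K\frac{\dot p_j^2}{p_j}.
\end{equation}
For $q=1/2$, the vector $z=(\sqrt{p_i})_i$ obeys $\ddot z=-Gz/4$, and these are the Fisher--Rao geodesics. The excluded values $q=0$ and $q=1$ give the flat mixture and exponential geometries. We call $F\colon\Delta\to\R$ \emph{$q$-convex} if it is continuous and is convex along every solution of~\eqref{eq:geo}.

The central object is the incomplete beta function
\[
I(x)\coloneqq\frac1{Z_q}\int_0^x\frac{\mathrm dt}{(t(1-t))^{q}},\qquad Z_q\coloneqq\frac{\Gamma(\beta)^2}{\Gamma(2\beta)}.
\]
It satisfies $I(x)+I(1-x)=1$ and is strictly concave on $[0,1/2]$. For $q=1/2$, it equals $\frac2\pi\arcsin\sqrt x$.

\begin{lemma}\label{lem:env}
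The function $p\mapsto1-I(p_y)$ is $q$-convex. Every $q$-convex function $F$ with $F(e_y)=0$ and $F(e_j)\le1$ for all $j$ satisfies $F(p)\le1-I(p_y)$ on $\Delta$.
\end{lemma}

\begin{proof}
Write $x=p_y$. Since $I''(x)=-q\frac{1-2x}{x(1-x)}I'(x)$, along a geodesic we have
\[
\frac{\mathrm d^2}{\mathrm dt^2}I(x)=-q\,x\,I'(x)\left(G-\frac{\dot x^2}{x(1-x)}\right).
\]
By the Cauchy--Schwarz inequality, $\sum_{j\ne y}\dot p_j^2/p_j\ge\dot x^2/(1-x)$. The bracket is thus non-negative, which proves the first claim.

Take $r\in\Delta$ with $r_y=0$ and all other coordinates positive. Consider $p(t)=x(t)e_y+(1-x(t))r$, where $I(x(t))=t$ and $0<t<1$. Then $G=\dot x^2/(x(1-x))$ and $\ddot x=q(1-2x)G$. The right-hand side of~\eqref{eq:geo} equals $\ddot x$ for $i=y$ and $-r_i\ddot x$ for $i\ne y$, so this curve is a geodesic. Hence
\begin{equation}\label{eq:radial}
F\big(xe_y+(1-x)r\big)\le I(x)F(e_y)+(1-I(x))F(r).
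\end{equation}
By continuity, this holds whenever $r_y=0$, and it holds with any class in place of $y$. Induction on the size of the support gives $F\le\max_jF(e_j)\le1$ on $\Delta$. Inserting $F(r)\le 1$ in~\eqref{eq:radial} proves the second claim.
\end{proof}

\begin{lemma}\label{lem:sum}
For all $p\in\Delta$,
\begin{equation}\label{eq:sum1}
1\le\sum_{j=1}^KI(p_j)\le K\,I(1/K).
\end{equation}
For all $p\ne e_y$,
\begin{equation}\label{eq:sum2}
\sum_{j\ne y}I(p_j)<(K-1)^q\,I(1-p_y),
\end{equation}
and the constant $(K-1)^q$ cannot be lowered.
\end{lemma}

\begin{proof}
If every $p_j\le1/2$, then \eqref{eq:sum1} follows from $I(p_j)\ge p_j$ and Jensen's inequality. Otherwise, say $p_1=1-t$ with $t<1/2$. Concavity gives
\[
I(t)\le\sum_{j>1}I(p_j)\le(K-1)I\Big(\frac t{K-1}\Big),
\]
and the lower bound follows. The function $1-I(t)+(K-1)I(t/(K-1))$ is non-decreasing on $[0,1/2]$, because $I'$ decreases there. Its value at $t=1/2$ is covered by the first case, which gives the upper bound.

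For~\eqref{eq:sum2}, note that $I(x)/x^\beta=Z_q^{-1}\int_0^1v^{-q}(1-xv)^{-q}\,\mathrm dv$ is strictly increasing, with limit $1/(\beta Z_q)$ at $0$. With $t=1-p_y$, we obtain
\[
\sum_{j\ne y}I(p_j)\le I(t)\sum_{j\ne y}(p_j/t)^\beta\le(K-1)^qI(t).
\]
The second inequality is strict unless all these $p_j$ equal $t/(K-1)$, and then the first one is strict. Taking equal $p_j$ and letting $t\to0$ shows that the constant is optimal.
\end{proof}

\section{Learning with Geodesically Convex Losses}\label{sec:learn}

\subsection{Loss Functions}

A \emph{problem} consists of a distribution of pairs $(x,y)$ and a \emph{model}, which is a set of classifiers $f\colon\mathcal X\to\Delta$. Let $\sigma$ denote the softmax function. A model is \emph{linear} if it has the form $\{\sigma\circ s: s\in V\}$, for a finite-dimensional vector space $V$ of score functions $s\colon\mathcal X\to\R^K$. An example is the \emph{planar model} $x\mapsto\sigma(Wx)$, with $x\in\R^2$ and $W\in\R^{K\times2}$.

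A \emph{loss} is a function $L(y,p)\ge0$, continuous in $p\in\Delta$, with $L(y,e_y)=0$. We fix its scale by requiring that $L(y,e_j)$ have mean $1$ over the pairs $j\ne y$. Let $\Cq$ be the set of losses for which every $L(y,\cdot)$ is $q$-convex. By Lemma~\ref{lem:env}, it contains
\[
L_q(y,p)\coloneqq1-I(p_y).
\]
In particular, $L_{1/2}(y,p)=\frac2\pi\arccos\sqrt{p_y}$ is the Fisher--Rao distance from $p$ to $e_y$, divided by $\pi$.

For losses of the form $h(p_y)$, good training dynamics are attributed in~\cite{mmc} to the growth of $|h'(p_y)|$ as $p_y$ decreases. Geodesic convexity is a quantitative form of this requirement.

\begin{proposition}\label{prop:h}
Let $h$ be continuous and non-increasing on $[0,1]$, and differentiable on $(0,1)$. Then $h(p_y)$ is $q$-convex if and only if $|h'(x)|\,(x(1-x))^q$ is non-increasing.
\end{proposition}

\begin{proof}
Write $h=g\circ I$. The condition says that $g$ is convex. It is sufficient because $g$ is non-increasing and $I(p_y)$ is concave along geodesics. It is necessary because $I(p_y)=t$ along the geodesics constructed in Lemma~\ref{lem:env}.
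\end{proof}

Thus $\mathcal C_{1/2}$ contains the Fisher--Rao loss, which in our scale is $L_{1/2}^2$. The family $\Cq$ contains the $q$-cross entropy $1-p_y^{\beta}$ of~\cite{zhang}, which for $q=1/2$ is the Hellinger loss. Geodesic convexity of the squared Fisher--Rao distance itself is well known; see, e.g.,~\cite{navas}.

Fix a noise rate $0<\eta<1-1/K$, and put $\eta'\coloneqq\eta/(K-1)$ and $c\coloneqq1-\eta-\eta'>0$. The clean risk is $R(f)\coloneqq\Exp\,L(y,f(x))$, and the noisy risk is
\begin{equation}\label{eq:risk}
R^\eta(f)\coloneqq\Exp\Big[(1-\eta)L(y,f(x))+\eta'\sum_{j\ne y}L(j,f(x))\Big]=cR(f)+\eta'\,\Exp\sum_{j=1}^KL(j,f(x)).
\end{equation}

A loss is \emph{invariant} if $L(\varpi y,\varpi p)=L(y,p)$ for every permutation $\varpi$ of the classes. Averaging $L(\varpi y,\varpi p)$ over $\varpi$ gives an invariant loss $\bar L$, with $\bar L(y,e_j)=1$ for $j\ne y$. If $L\in\Cq$, then $\bar L\in\Cq$, and Lemma~\ref{lem:env} yields
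\begin{equation}\label{eq:dom}
\bar L\le L_q,\qquad\text{with equality at the vertices.}
\end{equation}
Any problem can be \emph{relabelled}: draw $\varpi$ uniformly, take $(x,\varpi)$ as input and $\varpi y$ as label, and replace each $f$ by $(x,\varpi)\mapsto\varpi f(x)$. The risks under $L$ in the new problem are the risks under $\bar L$ in the old one. Misclassification probabilities are unchanged, and linear models remain linear. A hard problem for $\bar L$ thus gives one for $L$, with equally likely classes.

\subsection{Degradation of the Risk}

Let $f^*$ and $\hat f$ minimise $R$ and $R^\eta$ over the model. The best constants in the two bounds studied in~\cite{mmc,zhang} are
\[
A_L\coloneqq\sup\big(R^\eta(f^*)-R^\eta(\hat f)\big),\qquad B_L\coloneqq\inf\big(R(f^*)-R(\hat f)\big),
\]
taken over all problems and all choices of minimisers. Define
\[
d\coloneqq K\,I(1/K)-1>0,\qquad \eta_1\coloneqq\frac{(K-1)^\beta}{1+(K-1)^\beta},\qquad\eta_2\coloneqq1-I(1/K).
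\]

\begin{proposition}\label{prop:AB}
We have
\[
\min_{L\in\Cq}A_L=\frac{\eta d}{K-1}\qquad\text{and, if $\eta\le\eta_2$,}\qquad\min_{L\in\Cq}|B_L|=\frac{\eta d}{K-1-\eta K}.
\]
Both minima are attained by $L_q$.
\end{proposition}

\begin{proof}
The two values are $\eta'd$ and $\eta'd/c$. For $L_q$ we argue as in~\cite{zhang}. By~\eqref{eq:sum1} and~\eqref{eq:risk},
\[
\big(R^\eta(f^*)-R^\eta(\hat f)\big)+c\big(R(\hat f)-R(f^*)\big)\le\eta'd,
\]
and both terms on the left are non-negative.

For the lower bounds, we may assume that $L$ is invariant. Let $x$ be uniform on $[0,1]$ and let $y=1$. The constant classifier $u$ has $R=R^\eta=\ell$, where $\ell\coloneqq L(1,u)\le\eta_2$ by~\eqref{eq:dom}. Let $g_r$ output $e_2$ on a set of measure $r$, and $e_1$ elsewhere. Its risks are $R=r$ and $R^\eta=cr+\eta$. The model $\{g_\ell,u\}$ gives
\[
A_L\ge c\ell+\eta-\ell=\eta'(K-1-K\ell)\ge\eta'd.
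\]
If $\ell\ge\eta$, take $r=(\ell-\eta)/c$. Then $g_r$ and $u$ have equal noisy risks, so $|B_L|\ge\ell-r\ge\eta'd/c$. If $\ell<\eta$, let $g$ output $u$ on a set of measure $w$, and $e_2$ elsewhere. Choose $w$ so that $R^\eta(g)=w\ell+(1-w)(c+\eta)$ equals $\eta=R^\eta(g_0)$. The model $\{g_0,g\}$ gives $|B_L|\ge w\ell+1-w\ge\eta$. Finally, $\eta\ge\eta'd/c$ is equivalent to $\eta\le\eta_2$.
\end{proof}

In our scale, the bounds of~\cite[Table~1]{mmc} have the same form, with another quantity in place of $d$. For the Fisher--Rao loss it is $K-1-K\eta_2^2$, and for the $q$-cross entropy it is $K^q-1$. Since $d\sim K^q/(\beta Z_q)$, the ratios to the optimum tend to $2$ and to $\beta Z_q=2\Gamma(1+\beta)^2/\Gamma(1+2\beta)<2$, respectively. The rates $K^{-1/2}$ and $K^{q-1}$ are therefore imposed by the geometry.

\subsection{Probability of Misclassification}

A prediction $p$ is \emph{wrong} for $y$ if $p_y\le\max_{j\ne y}p_j$, and $\err(f)$ is the probability that $f(x)$ is wrong for the clean label. Since minimisers need not exist, we define the error of noisy risk minimisation on a problem as
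\[
\Err_L\coloneqq\lim_{\varepsilon\downarrow0}\ \sup\big\{\err(f): R^\eta(f)\le\inf R^\eta+\varepsilon\big\}.
\]
A problem is \emph{separable} if $\inf_f\Exp[1-f(x)_y]=0$. Relabelling preserves this property. For a linear model, it holds as soon as one classifier makes no errors, because the scores can be scaled up.

Up to an additive constant, $R^\eta(f)=\Exp\,\Phi_L(y,f(x))$, where
\[
\Phi_L(y,p)\coloneqq(1-\eta)L(y,p)+\eta'\sum_{j\ne y}\big(L(j,p)-L(j,e_y)\big).
\]
Note that $\Phi_L(y,e_y)=0$. For $L=L_q$, this function is
\begin{equation}\label{eq:Phi}
\Phi_q(y,p)=(1-\eta)I(1-p_y)-\eta'\sum_{j\ne y}I(p_j)=1-\eta-cI(p_y)-\eta'\sum_{j=1}^KI(p_j).
\end{equation}
The largest gain from leaving the correct vertex, and the smallest cost of a mistake, are
\[
a\coloneqq-\min_{p\in\Delta}\Phi_q(y,p),\qquad b\coloneqq\min_{p\text{ wrong for }y}\Phi_q(y,p).
\]
They depend only on $q$, $K$ and $\eta$. By~\eqref{eq:sum2} and its sharpness,
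\begin{equation}\label{eq:ab}
a=0<b\quad\text{if }\eta\le\eta_1,\qquad\qquad a>0\quad\text{if }\eta>\eta_1.
\end{equation}
We may therefore define
\[
E_q(K,\eta)\coloneqq\frac a{a+\max\{b,0\}}.
\]

The next lemma, proved in Appendix~\ref{app}, needs no convexity. As in~\cite{long}, its examples let one group of inputs pull the weights in a direction that misclassifies another group.

\begin{lemma}\label{lem:plane}
Let $L$ be any loss and $y$ any class.
\begin{enumerate}
\item If $\Phi_L(y,p)<0$ for some $p$, then $\Err_L>0$ on some separable problem for the planar model.
\item If $\Phi_L(y,u)<0$, then for each $\xi<1$ we have $\Err_L\ge\xi$ on some such problem.
\end{enumerate}
The problems have finitely many inputs.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $K\ge3$, $0<q<1$ and $0<\eta<1-1/K$.
\begin{enumerate}
\item On every separable problem, $\Err_{L_q}\le E_q(K,\eta)$.
\item For every $L\in\Cq$ and $0\le\xi<E_q(K,\eta)$, there is a separable problem, with a linear model and finitely many inputs, on which $\Err_L\ge\xi$.
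\item We have $E_q(K,\eta)=0$ if and only if $\eta\le\eta_1$, and $E_q(K,\eta)=1$ for $\eta\ge\eta_2$.
\item For every $L\in\Cq$, the supremum of $\Err_L$ over separable problems for the planar model is positive if $\eta>\eta_1$, and equals $1$ if $\eta>\eta_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~1, we may assume $b>0$. Separability and continuity give $\inf_f\Exp\,\Phi_q\le0$. A classifier within $\varepsilon$ of the infimum thus satisfies $b\err(f)-a(1-\err(f))\le\varepsilon$, and the claim follows.

Item~3 follows from~\eqref{eq:ab} and from $b\le\Phi_q(y,u)=\eta_2-\eta$.

For item~4, the mean of $\Phi_L(\varpi y,\varpi p)$ over $\varpi$ is at most $\Phi_q(y,p)$, by~\eqref{eq:dom}. Hence $\Phi_L$ takes a negative value if $\eta>\eta_1$, and takes one at $p=u$ if $\eta>\eta_2$. Lemma~\ref{lem:plane} applies.

It remains to prove item~2. The difficulty is that a linear model contains all combinations of a good and a bad classifier. We place the good one at many different scales, so that these combinations are of no use. By relabelling, we may assume that $L$ is invariant. Fix $y$ and write $\Phi=\Phi_L(y,\cdot)$, so that $\Phi\le\Phi_q(y,\cdot)$. If $\Phi(u)<0$, Lemma~\ref{lem:plane} gives the result. Assume from now on that $\Phi(u)\ge0$.

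\emph{Construction.} Choose $\xi<\zeta<E_q(K,\eta)$. Then $\zeta b-(1-\zeta)a<0$. Let $p^+$ and $p^-$ attain the minima that define $a$ and $b$. By the last expression in~\eqref{eq:Phi}, exchanging $p_y$ with a larger coordinate lowers $\Phi_q$. We can thus assume that $p^-_j\ge p^-_y\ge p^-_i$ for some $j\ne y$ and all $i\ne j$. Define
\[
\psi(r,t)\coloneqq(1-\zeta)\,\Phi\big(\sigma(rs^++te_y)\big)+\zeta\,\Phi\big(\sigma(rs^-+te_y)\big),
\]
where the vectors $s^\pm\in\R^K$ are chosen as follows. Each has pairwise distinct entries, $s^-_y$ is the second largest entry of $s^-$, and $\sigma(s^\pm)$ is so close to $p^\pm$ that $\psi(1,0)<0$. Put $\omega\coloneqq-\inf_r\psi(r,0)>0$. As $K\ge3$, the entry $s^-_y$ is neither the largest nor the smallest. Hence $\sigma(rs^-)$ is wrong for every $r\in\R$.

The inputs are the pairs $(\pm,k)$, all with label $y$. The sign is $-$ with probability $\zeta$, and $k$ is independent of it and uniform on $\{1,\dots,n\}$. The scores are
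\[
s_w(\pm,k)\coloneqq w_1s^\pm+2^kw_2e_y,\qquad w\in\R^2.
\]
This model is linear, and $w=(0,1)$ makes no errors. Up to a constant, the noisy risk is $\Psi(w)=\frac1n\sum_k\psi(w_1,2^kw_2)$, and $\inf\Psi\le-\omega$.

\emph{Two regimes.} Given $\varepsilon>0$, every sufficiently small $\kappa\in(0,1)$ has these properties.
\begin{enumerate}
\item[(a)] If $|t|\le\kappa|r|$, then $\psi(r,t)\ge-\omega-\varepsilon$, and $\sigma(rs^-+te_y)$ is wrong.
\item[(b)] If $t\ge|r|/\kappa$ and $t\notin[\kappa,1/\kappa]$, then $\psi(r,t)\ge-\varepsilon$.
\end{enumerate}
For~(a), take $\kappa$ below half the smallest gap between entries of $s^+$ or of $s^-$. Adding $te_y$ then preserves the order of the entries of $rs^\pm$. For $|r|$ above some $r_0$ independent of $\kappa$, the predictions $\sigma(rs^\pm+te_y)$ and $\sigma(rs^\pm)$ are close to the same vertex. For $|r|\le r_0$, they are close to each other because $|t|\le\kappa r_0$. Uniform continuity of $\Phi$ gives $|\psi(r,t)-\psi(r,0)|\le\varepsilon$.

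For~(b), if $t<\kappa$, all scores are $O(\kappa)$ and both predictions are close to $u$. If $t>1/\kappa$, the score of $y$ exceeds the others by at least $t(1-O(\kappa))$, and both are close to $e_y$. The claim follows from $\Phi(u)\ge0=\Phi(e_y)$.

\emph{Conclusion.} Let $\Psi(w)\le\inf\Psi+\varepsilon$. If $w_2\le0$, every input $(-,k)$ is misclassified, so the error is at least $\zeta$. If $w_2>0$, the pair $(w_1,2^kw_2)$ falls under (a) or (b) for all but at most $2+4\log_2(1/\kappa)$ values of $k$. Take $n$ so large that these values contribute at most $\varepsilon$ to $\Psi$ in absolute value. This choice does not depend on $w$. If $\theta$ is the proportion of values of $k$ under~(a), then
\[
-\omega+\varepsilon\ge\Psi(w)\ge-\theta\omega-2\varepsilon.
\]
The error is therefore at least $\zeta\theta\ge\zeta(1-3\varepsilon/\omega)$, which exceeds $\xi$ when $\varepsilon$ is small.
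\end{proof}

For $\eta\le\eta_1$, item~1 rests on the fact that $e_y$ minimises $\Phi_q(y,\cdot)$. This property is called asymmetry in~\cite{zhou}, where it is shown to imply tolerance. The sufficient condition given there does not cover $L_q$, whose infinite slope at $p_y=0$ makes its asymmetry ratio vanish. For $q=1/2$, the inequality $\eta\le\eta_1$ reads $1-\eta\ge\eta'\sqrt{K-1}$. This is the spherical form of the classical criterion for a weighted Fermat point to lie at a data point~\cite{kuhn}.

\subsection{Learning Speed}

We now drop convexity and, following~\cite{mmc}, judge speed by the slope of the loss. We say that $L$ has \emph{speed at least $\lambda\in[0,1]$} if
\begin{equation}\label{eq:speed}
L(y,p)\le1-\lambda I(p_y)\qquad\text{for all }y\text{ and }p.
\end{equation}
For a smooth decreasing loss $h(p_y)$, this is implied by $|h'|\ge\lambda I'$. When $q=1/2$, the latter means that the gradient has norm at least $\lambda/\pi$ in the Fisher metric. The integrated form~\eqref{eq:speed} allows the gradient to vanish at the correct vertex. By~\eqref{eq:dom}, invariant $q$-convex losses have speed $1$, whereas the MAE satisfies~\eqref{eq:speed} only for $\lambda=0$.

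\begin{proposition}\label{prop:speed}
Let $\lambda^*\coloneqq(1-\eta)/(1-\eta+a)$. If $L$ has speed at least $\lambda>\lambda^*$, then $\Err_L>0$ on some separable problem for the planar model. If $0\le\lambda<\lambda^*$ and $n=2/c$, then the loss $h(p_y)$ with
\[
h(x)\coloneqq\min\{1-\lambda I(x),\ nI(1-x)\}
\]
has speed at least $\lambda$, and its error is zero on every separable problem.
\end{proposition}

\begin{proof}
Inequality~\eqref{eq:speed} and our choice of scale force $L(y,e_j)=1$ for $j\ne y$. Hence
\begin{equation}\label{eq:mix}
\Phi_L(y,p)\le(1-\lambda)(1-\eta)+\lambda\Phi_q(y,p).
\end{equation}
The minimum of the right-hand side is $(1-\eta)(1-\lambda/\lambda^*)$. The first claim follows from Lemma~\ref{lem:plane}.

For the second, it suffices to show that $\Phi_L(y,p)>0$ for $p\ne e_y$, and to argue as in item~1 of Theorem~\ref{thm:main}. Call a coordinate $i$ \emph{large} if $h(p_i)<1-\lambda I(p_i)$. In that case $I(1-p_i)<1/n<1/2$, so at most one coordinate is large. If none is, \eqref{eq:mix} is an equality, and its right-hand side is positive. If $y$ is large, then $I(p_j)\le I(1-p_y)$ for $j\ne y$ gives
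\[
\Phi_L(y,p)\ge\big((1-\eta)n-\eta\big)I(1-p_y)>0.
\]
If some $j\ne y$ is large, then $h(p_i)\ge1-1/n$ for all $i\ne j$. Thus $\Phi_L(y,p)\ge(1-\eta')(1-1/n)-\eta\ge c-1/n>0$.
\end{proof}

This loss has $|h'|\ge\lambda I'$ away from its corner, so the frontier is the same under the pointwise requirement. Note that~\eqref{eq:speed} forbids any prediction from costing more than a confident mistake. Every decreasing loss $h(p_y)$ has this property, but the symmetrised generalised cross entropy of~\cite{paquin} does not.

\section{Numerical Values}\label{sec:num}

We now take $q=1/2$. A loss $h(p_y)$ has $\Phi_L(y,u)=h(1/K)-\eta$. By Lemma~\ref{lem:plane}, its worst-case error is $1$ as soon as $\eta>h(1/K)$. Table~\ref{tab} lists this value for two of the losses studied in~\cite{mmc}, together with the thresholds of Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\caption{Noise rates for separable problems, computed from the closed-form expressions.}\label{tab}
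\vspace{0.5em}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcccc}
\hline
 & & $K=3$ & $K=10$ & $K=100$ & $K=1000$\\ \hline\hline
Fisher--Rao loss: worst error $1$ above & $\eta_2^2$ & 0.370 & 0.632 & 0.877 & 0.960\\
Hellinger loss: worst error $1$ above & $1-1/\sqrt K$ & 0.423 & 0.684 & 0.900 & 0.968\\
Unsquared distance: error $0$ up to & $\eta_1$ & 0.586 & 0.750 & 0.909 & 0.969\\
All of $\mathcal C_{1/2}$: worst error $1$ above & $\eta_2$ & 0.608 & 0.795 & 0.936 & 0.980\\
MAE: error $0$ below & $1-1/K$ & 0.667 & 0.900 & 0.990 & 0.999\\ \hline
\end{tabular}
\end{table}

For example, take $K=10$ and the rate $\eta=0.8(1-1/K)=0.72$ used in~\cite[Figure~2]{mmc}. The Fisher--Rao loss can then misclassify almost all of a linearly separable distribution, while its square root has error zero on every separable problem. At $\eta=0.8$, every geodesically convex loss has worst-case error $1$.

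For many classes, the transition has an explicit shape. Fix $\tau>0$, and put $\eta=1-\tau/\sqrt K$ and $\phi=\arccos\sqrt{p_y}$. Since $0\le\arcsin z-z\le z^2$ on $[0,1]$, we have, uniformly in $p$,
\[
\frac\pi2\sqrt K\,\Phi_{1/2}(y,p)=\tau\phi-\frac1{\sqrt K}\sum_{j\ne y}\sqrt{p_j}+O(K^{-1/2}).
\]
For given $\phi$, the Cauchy--Schwarz inequality shows that the normalised sum has maximum $\sin\phi+O(K^{-1/2})$. A wrong prediction has $\phi\ge\pi/4$ and puts mass at least $\cos^2\phi$ on one competitor. Its maximum is then $\sqrt{1-2\cos^2\phi}+O(K^{-1/2})$. Consequently, $E_{1/2}(K,\eta)\to a_\tau/(a_\tau+\max\{b_\tau,0\})$, where
\[
a_\tau\coloneqq\max_{0\le\phi\le\pi/2}(\sin\phi-\tau\phi),\qquad b_\tau\coloneqq\min_{\pi/4\le\phi\le\pi/2}\big(\tau\phi-\sqrt{-\cos2\phi}\big).
\]
The limit is $0$ exactly for $\tau\ge1$. It is $1$ exactly for $\tau\le\max_\phi\sqrt{-\cos2\phi}/\phi\approx0.716$. For $\tau\le1$, we have $a_\tau=\sqrt{1-\tau^2}-\tau\arccos\tau$, and the frontier of Proposition~\ref{prop:speed} becomes
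\[
\lambda^*\to\frac{\pi\tau/2}{\tau\arcsin\tau+\sqrt{1-\tau^2}}.
\]

\section{Conclusion and Perspectives}\label{sec:concl}

We have determined the best robustness compatible with geodesic convexity on the manifold of discrete distributions. In terms of risk degradation, the Fisher--Rao loss is asymptotically within a factor of two of the optimum. In terms of misclassification, removing the square gives a minimax loss, and no geodesically convex loss is tolerant beyond $\eta_1$.

These results concern the worst case for population risk minimisers, and our notion of speed describes the loss rather than the running time of an algorithm. The hard linear problems use inputs of very different magnitudes, so it is natural to ask how a margin condition changes the minimax error. For the particular models $x\mapsto\sigma(Wx)$, we have found the exact tolerance threshold and shown total failure above $\eta_2$. The exact minimax error of these models between $\eta_1$ and $\eta_2$ remains open.

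\appendix
\section{Hard Problems in the Plane}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
All inputs have label $y$. Write $\Phi=\Phi_L(y,\cdot)$ and $a_0=-\min\Phi>0$. Let $m(s)\coloneqq s_y-\max_{j\ne y}s_j$ be the margin, which is superadditive and positively homogeneous.

Suppose first that some minimiser $p$ of $\Phi$ is wrong. The interior points $(1-t)p+tu$ are also wrong, so the single input $(1,0)$ gives $\Err_L=1$. Otherwise, compactness gives $\delta,\gamma>0$ such that
\[
m(s)\le\delta\quad\Longrightarrow\quad\Phi(\sigma(s))\ge-a_0+\gamma.
\]
Put $a_1=a_0$ for item~1, and $a_1=-\min_S\Phi(u_S)$ for item~2. In both cases $a_1>0$. Let $\mu=\gamma/a_0$. Since $\Phi(e_y)=0$, there is $N>0$ such that $m(s)\ge N\delta$ implies $\Phi(\sigma(s))\ge-a_1/2$.

The inputs are $(1,0)$, $(0,1)$ and $v_k=2^{-k}\rho\,(-N,1)$ for $1\le k\le n$. Their probabilities are proportional to $1$, $\mu$ and $\nu/n$, respectively, with $n$, $\nu>0$ and $\rho>0$ chosen below. The matrix whose $y$-th row is $(1,N+1)$ and whose other rows vanish makes no errors. If $W$ has columns $s$ and $s'$, its noisy risk is an increasing affine function of $P+\nu Q$, where
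\[
P=\Phi(\sigma(s))+\mu\Phi(\sigma(s')),\qquad Q=\frac1n\sum_{k=1}^n\Phi\big(\sigma(2^{-k}\rho(s'-Ns))\big).
\]
Either all the $v_k$ are misclassified, or none is. If none is, then $m(s')\ge Nm(s)$. Considering $m(s)\le\delta$ and $m(s)>\delta$ separately, we obtain in that case
\begin{equation}\label{eq:P}
P\ge\min\{-a_0+\gamma-\mu a_0,\ -a_0-\mu a_1/2\}=-a_0-\mu a_1/2.
\end{equation}

For item~1, the unconstrained infimum of $P$ is $-a_0-\mu a_1$. Take $n=\rho=1$ and $\nu\max|\Phi|<\mu a_1/4$. By~\eqref{eq:P}, every $W$ whose risk is close enough to the infimum misclassifies $v_1$.

For item~2, choose $\nu$ with $\nu/(1+\mu+\nu)\ge\xi$, and then $\varepsilon>0$ with $(1+2\nu)\varepsilon<\mu a_1/2$. For any $z\in\R^K$ and $\kappa\in(0,1)$, each gap $2^{-k}(\max_iz_i-z_j)$ lies in $[\kappa,1/\kappa]$ for at most $1+2\log_2(1/\kappa)$ values of $k$. If no gap lies in this interval, $\sigma(2^{-k}z)$ is close to the uniform distribution on the classes with gap below $\kappa$. The approximation is uniform in $z$ as $\kappa\to0$. Taking $\kappa$ small and then $n$ large, we get $Q\ge-a_1-\varepsilon$ for all $W$ and all $\rho$. Every $W$ that classifies the $v_k$ correctly thus satisfies
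\[
P+\nu Q\ge-a_0-\mu a_1/2-\nu(a_1+\varepsilon).
\]

On the other hand, fix $s$ with $\Phi(\sigma(s))\le-a_0+\varepsilon$, and $S$ with $\Phi(u_S)=-a_1$. Let $s'$ equal $0$ on $S$ and tend to $-\infty$ outside $S$. Then $\sigma(s')\to u_S$, and the prediction at $v_k$ tends to the softmax of $-2^{-k}\rho Ns$ restricted to $S$. For small $\rho$, the latter is close to $u_S$ for every $k$. Therefore
\[
\inf_W(P+\nu Q)\le-a_0+\varepsilon-\mu a_1-\nu(a_1-\varepsilon).
\]
The last two bounds differ by $\mu a_1/2-(1+2\nu)\varepsilon>0$. Every $W$ whose risk is close enough to the infimum misclassifies all the $v_k$, and so $\Err_L\ge\xi$.
\end{proof}

For an invariant loss, the use of a single clean class is inessential. Placing one copy of the example for each class in its own pair of coordinates gives a problem in $\R^{2K}$ with equally likely classes. The risk of $x\mapsto\sigma(Wx)$ splits over the copies, so the same conclusions hold.

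\end{document}
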